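\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{times,amsmath,amssymb,mathrsfs,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{\top}
\newcommand{\X}{\mathscr{X}}
\newcommand{\U}{\mathscr{U}}

\title{\LARGE \bf A Short Stability Proof for Quadcopter Outer-Loop MPC
with Coupled Time-Varying Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of the stability theorem of Izadi
et al.\ for the sampled outer loop of a quadcopter under model predictive
control with coupled time-varying constraints. Under their tuning
conditions, and for every prediction horizon, the tracking error is
uniformly globally asymptotically stable. Here ``globally'' refers to all
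states at which the optimization problem is feasible. These include
arbitrary position and velocity errors when the controller's filter is
initialized within its bounds. The original argument imports two theorems
on systems with componentwise saturation. We replace them by a direct
calculation, in which the comparison feedback is rescaled so that two terms
in the change of the terminal cost cancel. The constraints are handled by
the triangle inequality.
\end{abstract}

\section{INTRODUCTION}
A quadcopter that follows an aggressive trajectory spends much of its thrust
on the reference motion. The thrust left for correcting errors is limited
and changes with time. Model predictive control (MPC) can plan around such a
limit, but a finite horizon does not by itself ensure that large errors are
corrected.

Several cascade designs provide this guarantee. Andri\"en et
al.~\cite{Andrien} combine an outer-loop MPC with a nonlinear attitude
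controller, using constant bounds on each axis and an added stabilizing
constraint. In \cite{Izadi24} the bounds become time-varying (TV), and a
terminal cost takes the place of the stabilizing constraint. Izadi et
al.~\cite{Izadi25} enlarge the admissible accelerations from a cube to a
dodecahedron, which couples the axes. Their main result,
\cite[Theorem~3]{Izadi25}, is uniform global asymptotic stability (UGAS) of
the sampled outer loop for every horizon. More recently, Yang, Wang and
Tayebi \cite{Yang} proved UGAS for a related outer loop. They use different
costs and a separate constraint on each axis, so their theorem does not
cover the controller of \cite{Izadi25}.

The proof in \cite{Izadi25} has two layers. In the first, three lemmas and a
feasibility theorem, proved facet by facet, place a fixed dodecahedron
inside the TV input sets. In the second, a cube is inscribed in that
dodecahedron, and two theorems on componentwise saturated feedback are
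invoked. They supply the decrease of the terminal cost and the stability of
the MPC law. This second layer is the theory of Yoon, Kim, Jadbabaie and
De~Persis \cite{Yoon,Kim}, which is the work closest to ours.

Our starting point is that the saturated feedback is never applied to the
plant. It only bounds the optimal cost, so another feedback can be used
without changing the controller. We use
\[
 k_f(x)=\frac{Kx}{1+L_u\|Kx\|},
\]
where $K$ and $L_u$ are the gain and the constant that already define the
terminal cost. With this choice, the bound on the excess in the quadratic
part of that cost is exactly the guaranteed decrease of its cubic part.
There is no saturation inequality, no distinction between saturated and
unsaturated channels, and no inscribed cube. Viewing the dodecahedron as a
norm ball then reduces the first layer to two triangle inequalities. We
obtain \cite[Theorem~3]{Izadi25} for all the parameters allowed there and
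from every state at which the controller is defined, without using any
result of \cite{Izadi25,Yoon,Kim}.

The ingredients have earlier sources. Offsetting a saturation error by a
cubic Lyapunov term goes back to Liu, Chitour and Sontag \cite{Liu}. The
idea was brought to MPC in \cite{Jadbabaie,Yoon,Kim}, and we keep their
terminal cost and its split into two parts. Normalizing a damping feedback
to make it bounded is a familiar device in passivity-based control, see,
e.g., \cite{Lin}. The passage from terminal cost to optimal cost is the
classical shift argument \cite{Mayne}. Our contribution is to match the
normalization to the terminal weight, and to show how much of the proof
this removes.

\section{PRELIMINARIES}
Let $\mathbb N_0=\{0,1,2,\dots\}$. We write $\|\cdot\|$ for the Euclidean
norm and the induced matrix norm, and $\|x\|_M=(x^\T Mx)^{1/2}$ for
$M\succ0$.

For a system $x^+=Ax+Bu$, the design in \cite{Izadi25} takes as data
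matrices $M_c,M_q\succ0$ and a number $\kappa>0$ such that, with
$K=-\kappa B^\T M_cA$,
\begin{gather}
 A^\T M_cA\preceq M_c,\qquad \kappa B^\T M_cB\prec I,\label{eq:Mc}\\
 (A+BK)^\T M_q(A+BK)-M_q=-I.\label{eq:Mq}
\end{gather}
Marginal stability of $A$ and controllability of $(A,B)$ serve only to
ensure that such data exist, as recalled in Appendix~\ref{app:data}.

Given $Q,R\succ0$ and $L_u>0$, the stage and terminal costs are
\begin{align}
 \ell(x,u)&=x^\T Qx+u^\T Ru,\nonumber\\
 V(x)&=\Theta\big(\|x\|_{M_q}^2+\lambda\|x\|_{M_c}^3\big),\label{eq:V}
\end{align}
where, with $\sigma=\|A^\T M_qB\|$,
\begin{equation}
 \lambda=\frac{2\kappa L_u\sigma}{\sqrt{\lambda_{\min}(M_c)}},\quad
 \Theta\ge\lambda_{\max}(Q+K^\T RK).\label{eq:weights}
\end{equation}
The following result is the core of the proof.

\begin{theorem}\label{th:terminal}
Assume \eqref{eq:Mc}--\eqref{eq:weights}, and let
$k_f(x)=Kx/(1+L_u\|Kx\|)$. For every $x$, we have $\|k_f(x)\|<1/L_u$ and
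\begin{equation}
 \ell\big(x,k_f(x)\big)+V\big(Ax+Bk_f(x)\big)\le V(x).\label{eq:terminal}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:terminal}.
\end{proof}

\section{OUTER-LOOP DYNAMICS AND CONSTRAINTS}
The outer-loop state in \cite{Izadi25} is
$x=(\tilde p,\tilde v,a_d,\eta)\in\mathbb R^{12}$. It consists of the
position and velocity errors and the two states of a filter that generates
the desired acceleration $a_d$:
\begin{align*}
 \dot{\tilde p}&=\tilde v, & \dot{\tilde v}&=-D\tilde v+a_d,\\
 \gamma\dot a_d&=\eta-a_d, & \gamma\dot\eta&=u-\eta.
\end{align*}
Here $D\succ0$ is the diagonal drag matrix and $\gamma>0$. The input
$u\in\mathbb R^3$ is held constant between the times $t_k=kh$, where $h>0$.
From now on,
\begin{equation}
 x^+=Ax+Bu\label{eq:sys}
\end{equation}
denotes the exact discretization. Its filter rows are
\begin{equation}\label{eq:filter}
\begin{aligned}
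 a_d^+&=\alpha a_d+\beta\eta+(1-\alpha-\beta)u,\\
 \eta^+&=\alpha\eta+(1-\alpha)u,
\end{aligned}
\end{equation}
where $\alpha=e^{-h/\gamma}$ and $\beta=(h/\gamma)e^{-h/\gamma}$ are
positive and $\alpha+\beta<1$.

Let $\Phi=(1+\sqrt5)/2$, and let $f_1,\dots,f_6$ be the linear forms
\[
 \tfrac{\sqrt3}{\Phi^2}z_m\pm\tfrac{\sqrt3}{\Phi}z_n,\qquad
 (m,n)\in\{(1,2),(2,3),(3,1)\}.
\]
Then $\|z\|_\Phi=\max_j|f_j(z)|$ is a norm on $\mathbb R^3$. By the
Cauchy--Schwarz inequality,
\begin{equation}
 \|z\|_\Phi\le c\|z\|,\qquad
 c=\sqrt{3(\Phi^{-4}+\Phi^{-2})}\approx1.26.\label{eq:c}
\end{equation}
The dodecahedral constraint of \cite{Izadi25} is
$\|a_d(t)\|_\Phi\le\rho(t)$, where $\rho(t)>0$ is the thrust margin left by
the reference. Put $\rho_k=\min_{t\in[t_k,t_{k+1}]}\rho(t)$ and
\[
 \X_k=\{x:\ \|a_d\|_\Phi\le\rho_k,\ \|\eta\|_\Phi\le\rho_k\}.
\]
This set places no restriction on $\tilde p$ or $\tilde v$.

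\section{MPC FORMULATION}
The admissible inputs at time $k$ and state $x$ are
\begin{equation}
 \U'_k(x)=\{u:\ \|u\|_\Phi\le\rho_k,\ Ax+Bu\in\X_{k+1}\}.\label{eq:U}
\end{equation}
This is the unified input set of \cite{Izadi25}. Indeed, that set requires
each $f_j(u)$ to lie in the three intervals with endpoints $\pm\rho_k$,
\[
 \frac{\pm\rho_{k+1}-\alpha f_j(a_d)-\beta f_j(\eta)}{1-\alpha-\beta},
 \qquad
 \frac{\pm\rho_{k+1}-\alpha f_j(\eta)}{1-\alpha}.
\]
By \eqref{eq:filter}, these conditions read $|f_j(u)|\le\rho_k$,
$|f_j(a_d^+)|\le\rho_{k+1}$ and $|f_j(\eta^+)|\le\rho_{k+1}$.

For a horizon $N\ge1$, the controller solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
 J_k^*(x)=\min\ &\sum_{i=0}^{N-1}\ell(x_{i|k},u_{i|k})+V(x_{N|k})\\
 \text{s.t. }\ &x_{0|k}=x,\\
 &x_{i+1|k}=Ax_{i|k}+Bu_{i|k},\\
 &u_{i|k}\in\U'_{k+i}(x_{i|k}),\quad 0\le i<N,
\end{aligned}
\end{equation}
at $x=x_k$, and applies the first input $u_k$ of a minimizer. The cost is
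continuous and the admissible input sequences form a compact set, so a
minimizer exists whenever \eqref{eq:mpc} is feasible.

\subsection{Constraint Satisfaction}
As in \cite{Izadi25}, define
\begin{multline}
 \rho^*=\inf_{k\in\mathbb N_0}\min\Big\{\rho_k,\
 \frac{\rho_{k+1}-\alpha\rho_k}{1-\alpha},\\
 \frac{\rho_{k+1}-(\alpha+\beta)\rho_k}{1-\alpha-\beta}\Big\}.
 \label{eq:rho}
\end{multline}
For a reference of finite length, continuing $\rho_k$ at its last value
leaves $\rho^*$ unchanged. The stability proof needs one fact about the
constraints.

\begin{lemma}\label{lem:ball}
If $x\in\X_k$ and $\|u\|_\Phi\le\rho^*$, then $u\in\U'_k(x)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ball}.
\end{proof}

The constraint also holds between samples, by the convexity argument of
\cite{Izadi25}. Replacing $h$ by $t-t_k$ in \eqref{eq:filter} shows that
$a_d(t)$ is a convex combination of $a_d(t_k)$, $\eta(t_k)$ and $u_k$. Hence
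$x_k\in\X_k$ and $u_k\in\U'_k(x_k)$ give
$\|a_d(t)\|_\Phi\le\rho_k\le\rho(t)$ on $[t_k,t_{k+1}]$.

\subsection{Stability Analysis}
We call the closed loop UGAS if there is a class-$\mathcal{KL}$ function $b$
with the following property. For every $k_0\in\mathbb N_0$ and every
$x_{k_0}$ at which \eqref{eq:mpc} is feasible, the solution exists for all
$k\ge k_0$ and satisfies $\|x_k\|\le b(\|x_{k_0}\|,k-k_0)$.

Initial feasibility cannot be omitted from this definition. If
$\alpha\|\eta\|_\Phi>\rho_k+\rho_{k+1}$, then $\U'_k(x)$ is empty by
\eqref{eq:filter}, and the control law is undefined. In \cite{Izadi25} the
corresponding restriction appears in the proof of Theorem~2, which
initializes the filter so that $x_0\in\X_0$. All such states are covered
below.

\begin{theorem}\label{th:main}
Let $Q,R\succ0$, assume \eqref{eq:Mc}--\eqref{eq:weights}, and let $L_u>0$
satisfy
\begin{equation}
 L_u\rho^*\ge c.\label{eq:L}
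\end{equation}
For every $N\ge1$, the following hold.

(i) Problem \eqref{eq:mpc} is feasible if and only if
$\U'_k(x)\ne\emptyset$. In particular, it is feasible for all $x\in\X_k$.
Once feasible, it remains feasible along the closed loop.

(ii) The closed loop \eqref{eq:sys}, \eqref{eq:mpc} is UGAS. More precisely,
there is a constant $C\ge1$ such that, for every $k_0$, every feasible
$x_{k_0}$ and all $k\ge k_0$,
\begin{equation}
 \|x_k\|\le\psi\,\exp\Big(-\frac{k-k_0}{2C(1+\psi)}\Big),\label{eq:KL}
\end{equation}
where $\psi=\big(C\|x_{k_0}\|^2+C\|x_{k_0}\|^3\big)^{1/2}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} contains \cite[Theorem~3]{Izadi25}. That theorem has
the same $\lambda$ and $\Theta$, and assumes
$\rho_{k+1}>(\alpha+\beta)\rho_k$ for all $k$ and $L_u\rho^*>\sqrt3$. The
first condition gives $\rho^*\ge0$. The second then gives $L_u>0$ and
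\eqref{eq:L}, because $c<\sqrt3$. Our lower bound on $L_u$, and hence on
$\lambda$, is about $27\%$ smaller.
\end{remark}

\begin{remark}
Multiplying a vector by a scalar in $[0,1]$ cannot increase a positive
semidefinite quadratic form. We use this for both $R$ and $B^\T M_qB$.
Componentwise saturation lacks this property: clipping $(2,1,0)$ to $(1,1,0)$
raises $(u_1-2u_2)^2+\|u\|^2/10$ from $0.5$ to $1.2$. Rescaling therefore
also avoids a separate argument for weights that couple the axes.
\end{remark}

\begin{remark}
The proof uses only that $\|\cdot\|_\Phi$ is a norm bounded by
$c\|\cdot\|$. Theorem~\ref{th:main} and the inter-sample bound thus hold for
any other norm, with its own constant $c$. The Euclidean norm, with $c=1$,
gives the spherical constraint that the dodecahedron approximates. The
constraints in \eqref{eq:mpc} are then second-order cone constraints.
\end{remark}

\section{CONCLUSIONS AND FUTURE WORK}
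The stability theorem of \cite{Izadi25} follows from expanding two squares,
the triangle inequality and the shift argument. The controller is unchanged,
the tuning condition is slightly weaker, and convergence is exponential on
each bounded set of feasible initial states. Like
\cite[Theorem~3]{Izadi25}, the result concerns the nominal sampled outer
loop. We have not revisited the attitude loop or the full cascade. It
remains to be seen whether the same comparison feedback shortens the
analysis in the presence of attitude errors and other disturbances.

\appendices

\section{Proof of Theorem \ref{th:terminal}}\label{app:terminal}
Put $w=Kx$ and $s=1/(1+L_u\|w\|)\in(0,1]$, so that $k_f(x)=sw$ and
\begin{equation}
 1-s=L_us\|w\|.\label{eq:key}
\end{equation}
In particular, $\|sw\|<1/L_u$. Let $y=Ax+sBw$.

Since $B^\T M_cAx=-w/\kappa$ and $s^2\le s$, \eqref{eq:Mc} gives
\begin{align}
 \|y\|_{M_c}^2
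 &=\|Ax\|_{M_c}^2-\tfrac{2s}{\kappa}\|w\|^2+s^2\|Bw\|_{M_c}^2\nonumber\\
 &\le\|x\|_{M_c}^2-\tfrac{s}{\kappa}\|w\|^2.\label{eq:passive}
\end{align}
Multiply by $\lambda\|x\|_{M_c}$. As $\|y\|_{M_c}\le\|x\|_{M_c}$, and
$\lambda\|x\|_{M_c}\ge2\kappa L_u\sigma\|x\|$ by \eqref{eq:weights}, we get
\begin{equation}
 \lambda\|y\|_{M_c}^3\le\lambda\|x\|_{M_c}^3
 -2\sigma L_us\|w\|^2\|x\|.\label{eq:cubic}
\end{equation}
For the quadratic part, compare $y$ with $Ax+Bw$ and use \eqref{eq:Mq}:
\begin{align}
 \|y\|_{M_q}^2
 &=\|Ax+Bw\|_{M_q}^2-2(1-s)\,x^\T A^\T M_qBw\nonumber\\
 &\qquad-(1-s^2)\|Bw\|_{M_q}^2\nonumber\\
 &\le\|x\|_{M_q}^2-\|x\|^2+2\sigma(1-s)\|w\|\|x\|.\label{eq:quad}
\end{align}
By \eqref{eq:key}, the last terms of \eqref{eq:cubic} and \eqref{eq:quad}
cancel. Hence $V(y)\le V(x)-\Theta\|x\|^2$. Finally,
\[
 \ell(x,sw)=x^\T(Q+s^2K^\T RK)x\le\Theta\|x\|^2,
\]
which proves \eqref{eq:terminal}.\qed

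\section{Proof of Lemma \ref{lem:ball}}\label{app:ball}
We have $\|u\|_\Phi\le\rho^*\le\rho_k$. By \eqref{eq:filter}, the triangle
inequality and \eqref{eq:rho},
\begin{align*}
 \|a_d^+\|_\Phi&\le(\alpha+\beta)\rho_k+(1-\alpha-\beta)\rho^*
   \le\rho_{k+1},\\
 \|\eta^+\|_\Phi&\le\alpha\rho_k+(1-\alpha)\rho^*\le\rho_{k+1}.
\end{align*}
Thus $Ax+Bu\in\X_{k+1}$.\qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}
By \eqref{eq:c} and \eqref{eq:L}, $\|k_f(x)\|_\Phi\le c/L_u\le\rho^*$ for
all $x$. Consider an admissible input sequence, possibly empty, that ends at
time $j$ in a state $z\in\X_j$. Its cost is the sum of its stage costs and
$V(z)$. Appending $k_f(z)$ keeps the sequence admissible by
Lemma~\ref{lem:ball}, and does not increase its cost by
Theorem~\ref{th:terminal}. By \eqref{eq:U}, the condition $z\in\X_j$ is
automatic for a nonempty sequence, so the step can be repeated.

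Extending a single admissible input shows that \eqref{eq:mpc} is feasible
whenever $\U'_k(x)\ne\emptyset$, and the converse is immediate. Extending
the empty sequence shows that \eqref{eq:mpc} is feasible on $\X_k$, with
\begin{equation}
 J_k^*(x)\le V(x),\qquad x\in\X_k.\label{eq:upper}
\end{equation}
Each closed-loop step ends in $\X_{k+1}$, so (i) follows.

Removing the first input of an optimal sequence and extending the rest gives
\begin{equation}
 J_{k+1}^*(x_{k+1})\le J_k^*(x_k)-\ell(x_k,u_k).\label{eq:descent}
\end{equation}
Let $S_j=\sum_{k\ge j}\|x_k\|^2$. Summing \eqref{eq:descent} and using
$J_k^*\ge0$ and \eqref{eq:upper}, we obtain
$\lambda_{\min}(Q)S_j\le V(x_j)$ whenever $x_j\in\X_j$. By \eqref{eq:V},
there is therefore a constant $C\ge1$, independent of $j$ and of the
solution, such that
\begin{equation}
 S_j\le C(1+\|x_j\|)\|x_j\|^2.\label{eq:tail}
\end{equation}
The case $x_j\notin\X_j$ can occur only for $j=k_0$. Then
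$\|u_j\|_\Phi\le\rho_j<c\|x_j\|$, so $\|x_{j+1}\|$ is at most a fixed
multiple of $\|x_j\|$. Since $S_j=\|x_j\|^2+S_{j+1}$, inequality
\eqref{eq:tail} holds in this case too, after enlarging $C$.

For all $j\ge k_0$, \eqref{eq:tail} now gives
$\|x_j\|^2\le S_{k_0}\le\psi^2$. With $\Gamma=C(1+\psi)$, a second use of
\eqref{eq:tail} yields
\[
 S_{j+1}=S_j-\|x_j\|^2\le(1-1/\Gamma)S_j.
\]
Thus $\|x_k\|^2\le S_k\le\psi^2e^{-(k-k_0)/\Gamma}$, which is
\eqref{eq:KL}. The right-hand side of \eqref{eq:KL} is a
class-$\mathcal{KL}$ function of $(\|x_{k_0}\|,k-k_0)$.\qed

\section{Existence of the design data}\label{app:data}
This standard fact (see, e.g., \cite{Arnold}) is not used in the proofs
above. Suppose $(A,B)$ is controllable and $A$ is marginally stable, that
is, its eigenvalues lie in the closed unit disc and those on the circle are
semisimple. Then $A$ is similar to a Euclidean contraction, which gives
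$M_c$, and \eqref{eq:Mc} holds for small $\kappa>0$.

Take any $M_c$ and $\kappa$ satisfying \eqref{eq:Mc}, and suppose
$(A+BK)z=\nu z$ with $z\ne0$ and $|\nu|\ge1$. The calculation
\eqref{eq:passive} with $s=1$, which extends to complex vectors, forces
$|\nu|=1$ and $Kz=0$. So $Az=\nu z$ and $B^\T M_cz=0$. The positive
semidefinite form $M_c-A^\T M_cA$ vanishes at $z$, whence
$M_cz=\nu A^\T M_cz$. Thus $M_cz$ is an eigenvector of $A^\T$ in the kernel
of $B^\T$, contradicting controllability. Hence $F=A+BK$ has spectral radius
less than one, and $M_q=\sum_{i\ge0}(F^i)^\T F^i\succ0$ solves
\eqref{eq:Mq}.

\end{document}
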